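# Sharp Iteration Complexity of a Safeguarded Fletcher–Reeves Projection Method for Convex Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Fletcher–Reeves method (MFRM) for convex constrained monotone equations adds a safeguard, with parameter $\mu$, to an earlier three-term direction. We determine what this safeguard gains in the worst case. We work in exact arithmetic with unit initial trial step, an $L$-Lipschitz monotone map, and a starting point, not necessarily feasible, within a fixed distance of a solution. Let $L_*=\min\{\mu,1\}^2$. If $L<L_*$, the worst-case number of iterations needed to reach residual $\varepsilon$ has order $\varepsilon^{-2}$ in every dimension $n\ge2$. If $L>L_*$, it has order $\varepsilon^{-3}$ for $n=2$ and $\varepsilon^{-4}$ for $n\ge3$. Thus the safeguard moves a threshold and changes no exponent above it. For sufficiently large $L$, the lower bound $\varepsilon^{-4}$ extends, under the same line search, to all bounded sufficient descent directions spanned by the residuals at the iterates and the previous displacements.

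**Keywords:** monotone equations; conjugate gradient method; projection method; convex constraints; worst-case complexity

**MSC:** 65K05; 90C52; 90C56; 90C60

## 1. Introduction

Let $E\subseteq\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. This paper concerns the problem

$$F(x)=0,\qquad x\in E.\tag{1}$$

Many derivative-free methods for (1) follow the scheme of Solodov and Svaiter [1]. A line search produces a hyperplane separating the iterate from the solutions, and the iterate is projected onto it. Zhang and Zhou [2] combined this scheme with spectral directions. Li and Li [3] used conjugate gradient (CG) directions and the line search (3) below. Xiao and Zhu [4] treated convex constraints, with applications to compressive sensing, and new variants continue to appear [5]. Papp and Rapajić [6] proposed a three-term Fletcher–Reeves direction, M3TFR1. Abubakar et al. [7] placed a safeguard with parameter $\mu>0$ in its denominator and obtained MFRM, for which they gave a global convergence theorem and favourable experiments.

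Worst-case behaviour is better understood for extragradient methods. Monteiro and Svaiter [8] proved an $O(\varepsilon^{-2})$ residual bound. Golowich et al. [9] showed, using skew linear maps, that this order is sharp for the extragradient iterates. Yoon and Ryu [10] obtained $O(\varepsilon^{-1})$ without constraints by anchoring. For MFRM with fixed $\mu>0$, the summation argument of [7] leads to $O(\varepsilon^{-4})$. We know of no matching lower bound for this or any other method using (3).

We ask whether the safeguard makes the method faster in the worst case. Table 1 gives the answer for every $\mu\ge0$ and every Lipschitz bound $L$ other than

$$L_*=\min\{\mu,1\}^2 .$$

**Table 1.** Exact order of the worst-case number of iterations of Algorithm 1 as $\varepsilon\to0$.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $0<L<L_*$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
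| $L>L_*$ | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ |

Without the safeguard, the first row is empty. With the value $\mu=0.01$ used in [7], it covers $L<10^{-4}$. The upper bounds in the second row have constants independent of $\mu$.

The worst case is taken over the map, the set $E$ and the starting point, and the hard problem depends on $\varepsilon$. For $L_*<L\le1$, our hard problems start outside $E$, as [7] permits. They exploit the tendency of Fletcher–Reeves methods to retain a poor direction, which Powell [11] observed in minimization.

Section 2 states the algorithm. Section 3 proves the upper bounds. Section 4 proves the matching lower bounds and extends the bound $\varepsilon^{-4}$ to other CG directions.

## 2. Algorithm

The norm is Euclidean, $e_i$ is the $i$th coordinate vector, and $x^{(i)}=\langle x,e_i\rangle$.

**Definition 1.** *For a nonempty closed convex set $E$, $P_E(y)$ is the point of $E$ nearest to $y$.*

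We use the following standard facts.

**Lemma 1.** *The map $P_E$ is nonexpansive, and $\langle y-P_E(y),x-P_E(y)\rangle\le0$ for all $y\in\mathbb R^n$ and $x\in E$.*

Fix $L,R>0$. Our assumptions are:

- $(C_1)$ Problem (1) has a solution within distance $R$ of the starting point $x_0\in\mathbb R^n$.
- $(C_2)$ $F$ is monotone on $\mathbb R^n$.
- $(C_3)$ $F$ is $L$-Lipschitz on $\mathbb R^n$.

Write $F_k=F(x_k)$, and let $Q_k$ be the orthogonal projector onto $F_k^\perp$. The direction of [7] is $d_0=-F_0$ and

$$d_k=-F_k+\frac{\|F_k\|^2}{D_k}\,Q_kw_{k-1},\qquad D_k=\max\{\mu\|w_{k-1}\|\|F_k\|,\ \|F_{k-1}\|^2\},\tag{2}$$

where $w_{k-1}$ is the previous accepted trial step. For $\mu=0$ this is M3TFR1.

**Algorithm 1 (MFRM).**

- **Step 0.** Take $x_0\in\mathbb R^n$, $\mu\ge0$, $\sigma>0$, $\rho\in(0,1)$, $\varepsilon\in(0,1]$ and $k=0$.
- **Step 1.** Stop if $\|F_k\|\le\varepsilon$.
- **Step 2.** Form $d_k$ by (2).
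- **Step 3.** Let $\alpha_k$ be the first $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\|d_k\|^2.\tag{3}$$
- **Step 4.** Put $w_k=\alpha_kd_k$ and $z_k=x_k+w_k$. Stop if $z_k\in E$ and $\|F(z_k)\|\le\varepsilon$. Otherwise put
$$\nu_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad s_k=-\langle\nu_k,w_k\rangle,\qquad y_k=x_k-s_k\nu_k,\qquad x_{k+1}=P_E(y_k).$$
- **Step 5.** Increase $k$ by one and return to Step 1.

**Remark 1.** *The initial trial step is $1$, as in the experiments with MFRM in [7]. Step 4 would be undefined at a zero of $F$ outside $E$, so we agree that Step 3 rejects such a trial point. This case never occurs in our examples.*

**Definition 2.** *For fixed $L,R,\mu,\sigma,\rho$, let $N_n(\varepsilon)$ be the supremum of the number of completed iterations over all $(F,E,x_0)$ in dimension $n$ satisfying $(C_1)$–$(C_3)$.*

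## 3. Convergence Analysis

Assume $(C_1)$–$(C_3)$, and translate so that the solution in $(C_1)$ is $0$. The index $k$ ranges over completed iterations, so $\|F_k\|>\varepsilon$. Put $w_{-1}=0$. By (3) and the Cauchy–Schwarz inequality,

$$\sigma\|w_k\|^2\le s_k\le\|w_k\|.\tag{4}$$

Each iteration consists of a *cut* from $x_k$ to $y_k$ and, if $y_k\notin E$, a *return* from $y_k$ to $x_{k+1}$. We call both segments *moves*. A move from $b$ to $b-\ell\nu$, where $\ell>0$ and $\|\nu\|=1$, has *length* $\ell$, *normal* $\nu$ and *height* $h=\langle\nu,b\rangle$.

**Lemma 2.** *Every move has $h\ge\ell$. The norm decreases along the move, and its square drops by at least $\ell h$. Hence*

$$\|x_k\|\le R,\qquad \|x_k\|^2-\|x_{k+1}\|^2\ge s_k^2,\qquad\sum_ks_k^2\le R^2.\tag{5}$$

*For $k\ge1$, both $\|x_{k+1}-y_k\|$ and $\|x_{k+1}-x_k\|$ are at most $s_k$.*

**Proof.** For a cut, $h-\ell=\langle\nu_k,z_k\rangle\ge0$ by monotonicity. For a return, $h-\ell=\langle\nu,x_{k+1}\rangle\ge0$ by Lemma 1, since $0\in E$. Now use $\|b-t\nu\|^2=\|b\|^2-2th+t^2$ for $0\le t\le\ell$. The last assertion holds because $x_k\in E$ for $k\ge1$. □

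The next lemma uses the classical Fletcher–Reeves normalization $v_k=d_k/\|F_k\|^2$; compare [12]. Put

$$a_k=-\frac{\langle F_k,d_k\rangle}{\|d_k\|}=\frac1{\|v_k\|},\qquad c_0=\min\Big\{1,\frac{\rho}{L(1+2\sigma R)}\Big\}.$$

**Lemma 3.** *The line search terminates, and $\|w_k\|\ge c_0a_k$. For $k\ge1$,*

$$v_k=-\frac{F_k}{\|F_k\|^2}+\lambda_kQ_kv_{k-1},\qquad\lambda_k=\frac{\alpha_{k-1}\|F_{k-1}\|^2}{D_k}\in(0,1],\tag{6}$$

$$\frac1{a_k}\le\frac1{\|F_k\|}+\frac{\|w_{k-1}\|}{\|F_{k-1}\|^2}.\tag{7}$$

*For every $k\ge0$ and every $\mu\ge0$,*

$$\max\{\|w_{k-1}\|,\|w_k\|\}\ge c_0\varepsilon/2.\tag{8}$$

**Proof.** We have $a_k\le\|F_k\|\le LR$. If a trial step of length $\ell$ is rejected, then $(C_3)$ gives

$$a_k-L\ell\le\sigma\ell(LR+L\ell).$$

Thus $\ell\ge a_k/(L(1+2\sigma R))$ when $\ell\le R$, and the same inequality is immediate when $\ell>R$. The first trial has length $\|d_k\|\ge a_k$. This proves the first assertion.

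Formulas (6) and (7) follow from (2). Together with $a_0=\|F_0\|$, they give

$$\|w_k\|\,(\varepsilon+\|w_{k-1}\|)\ge c_0\varepsilon^2,$$

which implies (8). □

By (4) and (8),

$$\max\{s_{k-1},s_k\}\ge s_*:=\sigma c_0^2\varepsilon^2/4\qquad(k\ge1).\tag{9}$$

**Theorem 1.**

1. *For all $\mu\ge0$, $N_1(\varepsilon)\le R/(c_0\varepsilon)$ and $N_n(\varepsilon)\le1+32R^2/(\sigma^2c_0^4\varepsilon^4)$.*
2. *If $L<L_*$, then $N_n(\varepsilon)=O(\varepsilon^{-2})$, uniformly in $n$.*

**Proof.** If $n=1$, then $d_k=-F_k$, $s_k=|w_k|\ge c_0\varepsilon$ and $|x_{k+1}|\le|x_k|-s_k$. The bound for general $n$ follows from (5) and (9).

For part 2, choose $\Lambda$ with $\sqrt L<\Lambda<\min\{\mu,1\}$. Let $\theta_k$ be the angle between $d_k$ and $-F_k$. By (2),

$$\tan\theta_k\le\frac{\|Q_kw_{k-1}\|}{\mu\|w_{k-1}\|}\le\frac1\mu\qquad(k\ge1).\tag{10}$$

Suppose that $\cos\theta_k\ge\Lambda$. Then $\|w_k\|\le\|F_k\|/\Lambda$, so

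$$-\frac{\langle F(z_k),w_k\rangle}{\|w_k\|}\ge\Big(\Lambda-\frac L\Lambda\Big)\|F_k\|,\qquad\|F(z_k)\|\le2\|F_k\|.$$

Since $\|w_k\|\ge c_0\Lambda\varepsilon$, it follows that $s_k\ge c_0(\Lambda^2-L)\varepsilon/2$.

Now let $0<\delta\le c_0(\Lambda^2-L)/2$, and suppose that $k\ge1$ and $s_k<\delta\varepsilon$. Then $\cos\theta_k<\Lambda$. Also $\|F_{k+1}-F_k\|\le L\delta\varepsilon$, which gives $\|Q_{k+1}-Q_k\|\le L\delta$. By (10),

$$\tan\theta_{k+1}\le\frac{\sin\theta_k+L\delta}{\mu}\le\frac\Lambda\mu\tan\theta_k+\frac{L\delta}\mu.$$

Fix $\delta$ and an integer $J$ such that

$$\frac1\mu\Big(\frac\Lambda\mu\Big)^J+\frac{L\delta}{\mu-\Lambda}<\sqrt{\Lambda^{-2}-1}.$$

After $J$ consecutive indices with $s_k<\delta\varepsilon$, the next index has $\cos\theta_k>\Lambda$. Hence any $J+1$ consecutive positive indices include one with $s_k\ge\delta\varepsilon$, and (5) completes the proof. □

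### 3.1. Equations in Two Variables

In the plane, a cut that makes little progress is almost tangent to a circle about the solution. Monotonicity restricts both the radii at which such cuts occur and the sense in which they turn. These restrictions save one power of $\varepsilon$.

**Theorem 2.** *There is a constant $C$, depending only on $L,R,\sigma,\rho$, such that $N_2(\varepsilon)\le C\varepsilon^{-3}$ for all $\mu\ge0$.*

**Proof.** The run is finite by Theorem 1. Below, $C$ denotes constants depending only on $L,R,\sigma,\rho$.

*Step 1: reduction to one step length.* Put $W_0=c_0\varepsilon/4$. Call $k$ *regular* if $\|w_{k-1}\|\le2\|w_k\|$. The index $0$ is regular, and (8) gives $\|w_k\|\ge W_0$ at every regular index. A *$W$-index* is a regular index with $W\le\|w_k\|<2W$.

At an irregular index the step length is more than halved. By (8), a $2^iW_0$-index is therefore followed by at most $i$ consecutive irregular indices. Since $\sum_i(i+1)2^{-i}<\infty$, it suffices to prove

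$$\#\{W\text{-indices}\}\le\frac C{W\varepsilon^2}\qquad(W\ge W_0).\tag{11}$$

By (4), we may assume $W\le1/\sigma$. We may then ignore $k=0,1$.

Every remaining $W$-index satisfies

$$s_k\ge\sigma W^2,\qquad a_k\ge a:=\frac{c_0\varepsilon^2}{8W},\qquad\|F_k\|\le C_1W,\tag{12}$$

where $C_1=4/c_0+4L$. The first two bounds follow from (4) and (7). For the third, Lemma 3 gives

$$\frac{c_0}{2W}\le\frac1{\|F_k\|}+\frac{4W}{\|F_{k-1}\|^2}.$$

Thus one of $\|F_k\|,\|F_{k-1}\|$ is at most $4W/c_0$, while $\|F_k-F_{k-1}\|\le Ls_{k-1}\le4LW$.

Set

$$\tau=a\min\Big\{\frac1{4C_1},\frac1{28L}\Big\},\qquad r_0=100\sqrt{W/\sigma}.$$

Then $\tau\le W\le r_0/100$. Call a move *flat* if its height is at most $\tau$, and call an index flat if its cut is flat.

By Lemma 2, at most $R^2/(\sigma W^2\tau)$ of the $W$-indices are not flat, and at most $r_0^2/(\sigma^2W^4)$ of them have $\|x_k\|\le r_0$. Both numbers are at most $C/(W\varepsilon^2)$.

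Fix $r=2^lr_0<R$, where $l\ge0$ is an integer. Consider the indices $k\ge2$ with

$$r<\|x_{k+1}\|\le\|x_k\|\le2r.$$

They are consecutive, and their moves form a path $\Gamma$ in the annulus $r<\|x\|\le2r$. We shall prove that $\Gamma$ has at most $Cr/(W\varepsilon^2)$ flat $W$-indices. Adding the one index that leaves each annulus and summing over $r$ then gives (11).

A flat move of $\Gamma$ has length at most $\tau$, so it subtends an angle at most $\tau/r$ at the origin. Every flat cut also has $\|w_k\|\le\sqrt{\tau/\sigma}\le r/100$.

*Step 2: nearby directions force nearby radii.* Define $g(x)=\langle F(x),x\rangle/\|x\|$ for $x\ne0$. By monotonicity, $g$ is nonnegative and nondecreasing along rays from $0$. It is $2L$-Lipschitz because $\|F(x)\|\le L\|x\|$.

Let $k$ be a flat $W$-index of $\Gamma$. Decompose $w_k$ along $\nu_k$ and its perpendicular. Since the space is two-dimensional, the component of $w_k$ orthogonal to $x_k$ has length at most

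$$s_k+\|w_k\|\tau/r\le2\tau.$$

Therefore $a\|w_k\|\le-\langle F_k,w_k\rangle\le g(x_k)\|w_k\|+2\tau\|F_k\|$, and (12) gives

$$g(x_k)\ge a/2.\tag{13}$$

On the other hand, $g(z_k)\le L\langle\nu_k,z_k\rangle\le L\tau$. The projection $z_k'$ of $z_k$ onto the ray through $x_k$ thus satisfies $g(z_k')\le5L\tau$ and $\|z_k'\|\ge\|x_k\|-2W$.

Let $j$ be another flat $W$-index of $\Gamma$, and suppose that the angle between $x_j$ and $x_k$ is at most $2\tau/r$. If $\|x_j\|\le\|x_k\|-2W$, then $x_j$ is within $4\tau$ of a nonzero point of the segment $[0,z_k']$. This gives $g(x_j)\le13L\tau<a/2$, contrary to (13). Hence:

> **(A)** Among the flat $W$-indices of $\Gamma$ whose iterates have directions in one arc of length $2\tau/r$, the values $\|x_k\|^2$ differ by at most $8rW$. In particular, there are at most $1+8r/(\sigma^2W^3)$ such indices.

*Step 3: few directions are crossed in both senses.* Let $\mathcal T$ be the set of directions whose rays meet both a clockwise and a counterclockwise flat move of $\Gamma$. We claim that no $\phi,\phi'\in\mathcal T$ satisfy

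$$12\tau/r\le\phi'-\phi\le\pi/2.\tag{14}$$

For a flat move with normal $\nu$, *mark* all its points, and also mark $z_k$ if the move is a cut. Every marked point $b$ satisfies $0\le\langle\nu,b\rangle\le\tau$ and $\|b\|\ge r/2$. The marked points therefore have polar angles within $3\tau/r$ of one direction $\beta$ perpendicular to $\nu$. The normal has polar angle $\beta+\pi/2$ for a clockwise move and $\beta-\pi/2$ for a counterclockwise move.

Suppose that (14) holds. Take a clockwise flat move meeting the ray $\phi$, with normal $\nu$ and direction $\beta$. Take a counterclockwise flat move meeting the ray $\phi'$, with normal $\nu'$. If $b$ and $b'$ are marked points of these moves, then

$$3\tau/r\le\arg b'-\beta\le\pi/2+9\tau/r.$$

Thus $\langle\nu,b'\rangle\ge(r/2)\sin(3\tau/r)>\tau$. Using the symmetric estimate as well, we obtain

$$\langle\nu,b'-b\rangle>0,\qquad\langle\nu',b-b'\rangle>0.\tag{15}$$

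If both moves are cuts, (15) contradicts monotonicity at their trial points. If one is a return, (15) contradicts Lemma 1, because the other move has an endpoint in $E$. The claim follows.

The part of $\mathcal T$ in each quadrant thus has diameter at most $12\tau/r$. The flat cuts meeting a direction of $\mathcal T$ start in a union of 28 arcs of length $2\tau/r$. By (A), they account for at most $Cr/(W\varepsilon^2)$ of the $W$-indices.

*Step 4: the other directions.* Let $\phi\notin\mathcal T$ be a direction whose ray contains no vertex of $\Gamma$. Let $A(\phi)$ count the cuts of flat $W$-indices that cross this ray, and let $B(\phi)$ count the nonflat moves that cross it.

Take two successive crossings counted by $A(\phi)$, at indices $j<k$. They have the same sense. Between them, $\Gamma$ either crosses the ray in the opposite sense, necessarily by a nonflat move, or makes a full turn about the origin.

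In the second case, the intervening path has length at least $2\pi r$. A return is no longer than the preceding cut, and $s_k\le\tau$, so

$$s_j+\dots+s_{k-1}\ge3r.$$

This sum has at least two terms, since $s_j\le\tau$. By (9), each term below $s_*$ has a neighbour in the sum that is at least $s_*$. The terms that are at least $s_*$ therefore total at least $r$, and (5) gives

$$\|x_j\|^2-\|x_k\|^2\ge s_*r.$$

By (A), this can happen at most $8W/s_*$ times. Hence

$$A(\phi)\le1+B(\phi)+8W/s_*.$$

By Lemma 2, the nonflat moves of $\Gamma$ have total length at most $4r^2/\tau$, so $\int B(\phi)\,d\phi\le4r/\tau$. The cut of a flat $W$-index subtends an angle at least $s_k/(4r)\ge\sigma W^2/(4r)$. Integrating over $\phi\notin\mathcal T$, we find that the number of flat $W$-indices not counted in Step 3 is at most

$$\frac{4r}{\sigma W^2}\Big(2\pi+\frac{4r}\tau+\frac{16\pi W}{s_*}\Big)\le\frac{Cr}{W\varepsilon^2}.$$

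This proves (11) and the theorem. □

## 4. Worst-Case Test Problems

The following problems are analysed exactly; no numerical computation is involved. Let

$$Sx=x^{(1)}e_2-x^{(2)}e_1,\qquad H=\{x:x^{(2)}\ge0\},$$

and write $[t]_a^b=\min\{b,\max\{a,t\}\}$. The linear map $S$ is skew and has norm $1$.

**Problem 1** ($n=1$). Take $F(x)=[Lx]_{-2\varepsilon}^{2\varepsilon}$, $E=\mathbb R$ and $x_0=R$.

**Problem 2** ($n=2$). Take $F=\omega S$ with $\omega=2\varepsilon/R$, $E=H$ and $x_0=Re_1$. This is a constrained form of the usual slow rotation; compare [9].

**Problem 3** ($n=2$ or $3$, and $L>L_*$). Choose $L'<L$ and $T\ge0$ as follows.

- If $L>1$, take $T=0$ and $L'>1$.
- If $L\le1$, take $T>0$ and $L'$ with $\mu^2<(1+T^2)^{-1}<L'$.

In both cases $\kappa:=1+T^2-1/L'>0$. Put $p=2\varepsilon$ and $R_0=R/2$. Let $(j,b)=(1,R_0)$ if $n=2$, and $(j,b)=(3,0)$ if $n=3$. For a constant $K$ chosen below, set $E=H$, $\omega=(Tp+Kp^2)/R_0$ and

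$$F(x)=\omega Sx+\big[L'(x^{(j)}-b)\big]_0^p\,e_j+\big[L'(x^{(2)}+Tp)\big]_{-Tp}^0\,e_2 .$$

The starting point is given by

$$x_0^{(j)}=b+\Big(1+\frac1{L'}+\frac\kappa4\Big)p,\qquad x_0^{(2)}=-\Big(1+\frac1{L'}\Big)Tp,$$

with $x_0^{(1)}=R_0$ when $n=3$.

Each map vanishes at $0\in E$. In Problem 3, $F$ is the sum of a skew map of norm $\omega$ and a diagonal monotone $L'$-Lipschitz map. All three problems therefore satisfy $(C_1)$–$(C_3)$ for small $\varepsilon$. They extend to higher dimensions by adding free coordinates on which $F$ is zero.

**Lemma 4.** *Let $E\subseteq H$, $x_k^{(2)}=0$ and $r=x_k^{(1)}>0$. Suppose that $z=x_k+d_k$ satisfies $z^{(1)}>0>z^{(2)}$ and $F(z)=\omega Sz$ with $\omega>0$. If*

$$s:=\frac{r\,|z^{(2)}|}{\|Sz\|}\ge\sigma\|d_k\|^2,$$

*then $\alpha_k=1$, Step 4 does not stop, and $y_k=x_k-(s^2/r)e_1-te_2$ for some $t>0$.*

**Proof.** The vector $\nu=Sz/\|Sz\|$ is orthogonal to $z$, so $-\langle\nu,d_k\rangle=\langle\nu,x_k\rangle=s$. Thus (3) holds with $\alpha=1$. Moreover, $z\notin E$, $\nu^{(1)}=s/r$ and $\nu^{(2)}>0$. □

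**Theorem 3.** *For every $L>0$ and $\mu\ge0$, $N_1(\varepsilon)=\Omega(\varepsilon^{-1})$ and $N_n(\varepsilon)=\Omega(\varepsilon^{-2})$ for $n\ge2$. If $L>L_*$, then $N_2(\varepsilon)=\Omega(\varepsilon^{-3})$ and $N_n(\varepsilon)=\Omega(\varepsilon^{-4})$ for $n\ge3$. Consequently, all orders in Table 1 are exact.*

**Proof.** Let $\varepsilon$ be sufficiently small. In Problem 1, $x_{k+1}=x_k-2\varepsilon$ and neither stopping test holds while $x_k\ge R/2$.

In Problem 2, induction and Lemma 4 give $d_k=-F_k$ and $x_k=R(1+\omega^2)^{-k}e_1$. The residual exceeds $\varepsilon$ for $\Omega(\omega^{-2})$ iterations.

Consider Problem 3. Put $c=(1+T^2)^{-1/2}$, and fix $\eta\in(0,1/4]$ with $2\eta T^2\le\kappa/4$. The constants in $O(\cdot)$ may depend on $K$, but not on $p$ or $k$.

*The first iteration.* Direct substitution gives

$$F_0=pe_j+p^2(Ke_2+f)+O(p^3),$$

where the vector $f$ is independent of $p$ and $K$. Fix

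$$K\ge\max\{4\|f\|/c,\ 8\sigma/c^5\}.$$

At $z=x_0-F_0$, the first bracket in $F$ still equals $p$, and $F(z)=pe_j+O(p^2)$. Thus $\alpha_0=1$, the method does not stop, and $y_0=x_0-pe_j+O(p^2)$.

We have $y_0^{(2)}<0$. This is clear if $T>0$. If $T=0$, it follows from $x_0^{(2)}=0$ and $F(z)^{(2)}=\omega z^{(1)}>0$. Writing $r_k=x_k^{(1)}$, we obtain

$$x_1^{(2)}=0,\qquad x_1^{(j)}-b=\Big(\frac1{L'}+\frac\kappa4\Big)p+O(p^2),\qquad r_1=R_0+O(p).\tag{16}$$

Define $m_k$ by $v_k=-e_j/p-m_k$. Expanding $v_0=-F_0/\|F_0\|^2$ gives

$$m_0=Ke_2+f-2f^{(j)}e_j+O(p).\tag{17}$$

*The slow phase.* We show by induction that, as long as the iterates with $k\ge1$ satisfy

$$x_k^{(2)}=0,\qquad\frac p{L'}\le x_k^{(j)}-b\le\Big(\frac1{L'}+\frac\kappa2\Big)p,\qquad(1-\eta)R_0\le r_k\le r_1,\tag{18}$$

we have $m_k=O(1)$, $\alpha_k=1$ and $x_{k+1}=x_k-t_ke_1$ with $0<t_k=O(p^4)$.

Under (18), $F_k=pe_j+q_ke_2$ with $q_k=\omega r_k$, and

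$$p\le\|F_k\|\le p/c+O(p^2).$$

Let $u_k=(pe_2-q_ke_j)/\|F_k\|$, a unit vector orthogonal to $F_k$. Since $\langle F_k,e_j/p\rangle=1$, formula (6) becomes

$$m_k=\lambda_kQ_km_{k-1}+(1-\lambda_k)\frac{q_k}{p\|F_k\|}\,u_k.\tag{19}$$

If $T=0$, the factor $q_k/(p\|F_k\|)$ lies in $[K/2,2K]$. If $T>0$, then

$$\frac{\mu\|w_{k-1}\|\|F_k\|}{\|F_{k-1}\|^2}=\mu\|v_{k-1}\|\|F_k\|\le\frac\mu c+O(p)<1.$$

In that case the safeguard is inactive and $\lambda_k=1$. This is where $L>\mu^2$ is used.

Let $\xi_k=\langle m_k,u_k\rangle$. By (17) and the choice of $K$, $\langle m_0,u_1\rangle\in[cK/2,2K]$. Let $\vartheta_i$ be the angle between $u_{i-1}$ and $u_i$. The $q_i$ decrease and remain above $q_1/2$, so $\sum_{i=2}^k\vartheta_i<1$. In both cases, (19) now yields

$$\frac{cK}4\le\frac{cK}2\prod_{i=2}^k\cos\vartheta_i\le\xi_k\le2K.$$

For $n=2$, $m_k=\xi_ku_k$. For $n=3$, there is also a component along $e_1$, whose absolute value does not increase. Thus $m_k$ is bounded uniformly in $k$ and $p$, and

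$$d_k=-\Big(1+\frac{q_k^2}{p^2}\Big)pe_j+O(p^2),\qquad d_k^{(2)}=-\xi_k\,p\|F_k\|.$$

By the choice of $\eta$,

$$1+\frac{q_k^2}{p^2}\ge1+(1-\eta)^2T^2\ge\frac1{L'}+\frac{3\kappa}4 .$$

Hence $z=x_k+d_k$ has $z^{(j)}<b$, while $z^{(2)}$ is negative and of order $p^2$. Both brackets in $F(z)$ vanish, so $F(z)=\omega Sz$.

The number $s$ in Lemma 4 equals $(1+O(p))\,\xi_kp\|F_k\|$. Therefore

$$(1+O(p))\frac{cK}4p^2\le s=O(p^2).$$

Since $\|d_k\|\le p/c^2+O(p^2)$ and $K\ge8\sigma/c^5$, Lemma 4 applies. Projection onto $H$ gives $x_{k+1}=x_k-(s^2/r_k)e_1$, which completes the induction.

Neither stopping test holds during this phase. By (16), leaving the region (18) requires $r_k$ to decrease by $\Omega(p)$ if $n=2$, and by $\Omega(1)$ if $n=3$. This takes $\Omega(p^{-3})$ and $\Omega(p^{-4})$ iterations, respectively. □

### 4.1. Other Conjugate Gradient Directions

Replace Step 2 by any rule that satisfies, for fixed $0<c_1\le c_2$,

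$$\langle F_k,d_k\rangle\le-c_1\|F_k\|^2,\qquad\|d_k\|\le c_2\|F_k\|,\tag{20}$$

$$d_k\in\operatorname{span}\{F_0,\dots,F_k,\ x_1-x_0,\dots,x_k-x_{k-1}\}.\tag{21}$$

Condition (21) allows arbitrary combinations of $F_k$, $F_k-F_{k-1}$, $d_{k-1}$, $w_{k-1}$ and $x_k-x_{k-1}$. It does not allow $F(z_{k-1})$ as a direction vector. A different fixed initial trial step can be absorbed into $d_k$.

**Theorem 4.** *Let $n\ge3$ and $L>1/c_1$. For every rule satisfying (20) and (21), the worst-case number of iterations under $(C_1)$–$(C_3)$ is $\Theta(\varepsilon^{-4})$. For given $c_1,c_2$ and small $\varepsilon$, one problem with a feasible starting point gives the lower bound for all such rules.*

**Proof.** Here $a_k\ge c_1\varepsilon/c_2$ and $\|d_k\|\ge c_1\varepsilon$, where $a_k=-\langle F_k,d_k\rangle/\|d_k\|$. The rejection estimate in Lemma 3 gives $\|w_k\|=\Omega(\varepsilon)$. The upper bound follows from (4) and (5).

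For the lower bound, set

$$\beta=\frac{4\varepsilon}{LR},\qquad\omega=\frac{72\sigma c_2^2}{c_1R}\,\varepsilon^2,\qquad u=e_1+\beta e_3,$$

and take

$$F(x)=\omega Sx+L\max\{x^{(3)},0\}\,e_3,\qquad E=\{ru:r\ge0\},\qquad x_0=\frac R2u.$$

Assumptions $(C_1)$–$(C_3)$ hold for small $\varepsilon$. All iterates have the form $x_k=r_ku$, and $F_k=r_k(\omega e_2+L\beta e_3)$.

While $R/4<r_k\le R/2$, we have $\varepsilon<\|F_k\|\le3\varepsilon$. By (21), $d_k=-tF_k+\chi u$ for some $t,\chi$. The cosine of the angle between $F_k$ and $u$ is at most $\beta$, so (20) gives

$$\chi=O(\varepsilon),\qquad c_1-O(\varepsilon)\le t\le2c_2.$$

Since $c_1L>1$, the point $z=x_k+d_k$ satisfies

$$z^{(1)}=r_k+\chi>0,\qquad z^{(2)}=-tr_k\omega<0,\qquad z^{(3)}=\beta(r_k+\chi-tLr_k)<0.$$

Thus $F(z)=\omega Sz$. In Lemma 4,

$$s=(1+O(\varepsilon))\,tr_k\omega\ge c_1R\omega/8=9\sigma c_2^2\varepsilon^2\ge\sigma\|d_k\|^2.$$

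Projection onto $E$ gives $r_{k+1}=r_k-s^2/(r_k\|u\|^2)$, a decrease of $O(\varepsilon^4)$. Reaching $R/4$ takes $\Omega(\varepsilon^{-4})$ iterations. □

**Example 1.** Take the values $\sigma=10^{-4}$ and $\varepsilon=10^{-5}$ used in [7], with any $\mu$ and $\rho$. Let

$$F(x)=\omega Sx+x^{(3)}e_3,\qquad\omega=5\cdot10^{-14},\qquad x_0=(1,\,0,\,2\cdot10^{-5}),$$

and let $E$ be the ray through $x_0$. This map is linear and monotone, with norm $1$. All residuals $F_k$ are parallel, so MFRM takes $d_k=-F_k$. With $x_k=r_kx_0$, the trial point is $r_k(1,-\omega,0)$. Lemma 4 gives $r_{k+1}\ge(1-\omega^2)r_k$, and the method cannot stop while $r_k\ge1/2$. In exact arithmetic it therefore performs at least $1/(2\omega^2)=2\cdot10^{26}$ iterations.

**Remark 2.** *The exponents $3$ and $4$ come from the factor $\|F(x_k+\alpha d_k)\|$ in (3). Suppose that it is deleted, as in [2], and that (20) holds. The standard estimates then give $\|w_k\|=\Omega(\|F_k\|)$ and*

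$$s_k\ge\frac{\sigma\|w_k\|^2}{\|F_k\|+L\|w_k\|}=\Omega(\varepsilon),$$

*so (5) yields $O(\varepsilon^{-2})$ iterations for every $L$.*

## 5. Conclusions

For MFRM with unit initial trial step, the safeguard secures the order $\varepsilon^{-2}$ when $L<\min\{\mu,1\}^2$. Above this threshold, the worst-case order is the same as without the safeguard: $\varepsilon^{-3}$ in the plane and $\varepsilon^{-4}$ in three or more variables. For $n\ge3$ and $L>1/c_1$, no direction satisfying (20) and (21) improves the last exponent while the line search (3) is kept.

We have not classified the boundary case $L=L_*$. Our lower bounds for $n\ge2$ use an active constraint, and those of order $\varepsilon^{-3}$ and $\varepsilon^{-4}$ use an infeasible starting point when $L\le1$. The exact orders for $E=\mathbb R^n$, and the threshold for feasible starting points, remain open.
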